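# Lower bounds for computing the matrix logarithm by square roots and rational approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by changing either ingredient of inverse scaling and squaring for the matrix logarithm. The approximant is chosen *a priori* from a compact convex set that contains the field of values and avoids $(-\infty,0]$, and the arithmetic is exact. We prove an explicit lower bound for the error of every algebraic approximant. It shows that, among all fixed algebraic substitutions of degree at most $N$, the $N$th root has the best asymptotic convergence factor. Moreover, if a rational function of degree $k\ge6$ in $A^{1/2^s}$ guarantees an error $\varepsilon\le4^{-k}$, then so does a scaled $k$-point Gauss–Legendre rule with two more square roots. One more square root is not always enough. Finally, in the cost model of Aceto and Durastante and for all sufficiently small tolerances, the scaled rule is optimal up to one square root and one node.

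**Keywords:** Matrix logarithm; Gauss–Legendre rule; algebraic approximation; lower bound; polarization.

**AMS classification:** 65F60; 41A20; 30E10; 30C85.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ have its spectrum in $\Pi=\mathbb C\setminus(-\infty,0]$. Its principal logarithm is the solution of $e^Y=A$ whose eigenvalues have imaginary parts in $(-\pi,\pi)$. It is usually computed by inverse scaling and squaring [3, 18]. One writes
$$\log(A)=2^s\log(A^{1/2^s})$$
and replaces the logarithm on the right by its $[k/k]$ Padé approximant, which coincides with a $k$-point Gauss–Legendre rule. Aceto and Durastante [1] estimate the error of this rule on the field of values $\mathcal W(A)$. They then select $s$ and $k$ in advance by minimizing the cost, in units of $n^3$ operations,
$$c(s,k)=\frac{28s}{3}+\frac{2k}{3}.\tag{1}$$

Both ingredients have competitors. The Padé approximant can be replaced by other quadrature rules [15, 21] or by rational interpolants adapted to the spectral set [5]. The substitution $x=y^{2^s}$ can be replaced by another algebraic one, as in the dual algorithm [13] or in the arithmetic-geometric mean [9]. Two questions arise:

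1. Is there a way of spending $s$ square roots after which the approximants converge faster?
2. How much of the cost (1) can be saved by the best possible rational approximant?

We answer the first question in the negative, for every compact connected subset of $\Pi$ and in the sense of the convergence factor as $k\to\infty$ (Corollary 3.5). For the second, we allow the Gauss–Legendre rule one scalar scaling. The saving is then at most two square roots when $k\ge6$ and the tolerance is at most $4^{-k}$ (Proposition 4.1). As the tolerance tends to zero on a fixed set, we determine the saving to within one node (Proposition 4.2).

For a given function on a given set, the convergence factor of best rational approximants is described by the theory of Gonchar, Rakhmanov and Stahl [14, 22], with sharp constants in regular cases [4]. Explicit upper bounds for Markov functions are given in [5, 6, 19]. Algebraic approximants to the logarithm were constructed by Mahler [20], and lower bounds in terms of their degrees appear in [7]. To our knowledge, optimization over the substitution has not been treated. The analysis of (1) also needs bounds that are uniform in $s$ and $k$. Our starting point is that the error of an algebraic approximant $w$ has the algebraic differential
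$$d(\log z-w)=\frac{dz}{z}-dw,$$
whose zeros can be counted.

Section 2 collects classical material. Section 3 proves the scalar lower bound and shows that the root attains its rate. Section 4 applies it to matrices, Section 5 gives a numerical example, and Section 6 concludes.

## 2. Gauss–Legendre rules and the Grötzsch modulus

We first recall the facts needed later. A *continuum* is a compact connected set with more than one point. We write $\|\cdot\|_E$ for the maximum norm on $E$, $\operatorname{cap}(E)$ for the logarithmic capacity, and $\operatorname{rad}(E)$ for the radius of the smallest closed disc containing $E$. The Dirichlet integral is $\mathcal D(v)=\iint|\nabla v|^2$.

The function
$$\omega(x)=\frac{\sqrt x-1}{\sqrt x+1}=\tanh\frac{\log x}{4}$$
maps $\Pi$ conformally onto the unit disc $\mathbb D$. For $0<\theta<1$ let $L_\theta=\{x\in\Pi:|\omega(x)|\le\theta\}$. With $\xi=(x+1)/(x-1)=(\omega+\omega^{-1})/2$ we have $\log x=\int_{-1}^1(t+\xi)^{-1}dt$. The Gauss–Legendre rule with nodes $t_i$ and weights $\beta_i$ gives
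$$r_k(x)=\sum_{i=1}^k\frac{\beta_i}{t_i+\xi},\qquad e_k(x)=\log x-r_k(x).$$
The function $r_k$ has $k$ simple negative poles and is finite at infinity. The remainder is twice the quotient of the Legendre function of the second kind by the Legendre polynomial, both evaluated at $\xi$. Their expansions [23, §4.9] give, with $q_j=4^{-j}\binom{2j}{j}$,
$$e_k=\frac{4\,\omega^{2k+1}}{(2k+1)q_k^2}\cdot
\frac{\sum_{j\ge0}q_j\frac{(k+1)_j}{(k+3/2)_j}\,\omega^{2j}}{\sum_{j=0}^k\frac{q_jq_{k-j}}{q_k}\,\omega^{2j}}.\tag{2}$$

By Wallis' product, $4/((2k+1)q_k^2)$ increases from $4$ to $2\pi$. Both sums have constant term $1$. The $j$th coefficient lies in $[0,q_j]$ in the numerator and in $[0,1]$ in the denominator, and both coefficients tend to $q_j$ as $k\to\infty$. Hence
$$e_k/\omega^{2k+1}\to2\pi\quad\text{uniformly on each }L_\theta,\tag{3}$$
which is the estimate of [1]. For $|\omega|\le3/8$ the two sums differ from $1$ by less than $0.08$ and $0.17$, respectively. Thus, for every $k$,
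$$3|\omega|^{2k+1}\le|e_k|\le9|\omega|^{2k+1}\qquad(|\omega|\le3/8).\tag{4}$$

Now let $E\subset\Pi$ be a continuum. Its *exterior* is the component of its complement in the Riemann sphere that contains $\infty$. This component also contains $0$. Let $\Phi$ map it conformally onto $\{|\zeta|>1\}$ with $\Phi(\infty)=\infty$, and set
$$\tau(E)=1/|\Phi(0)|,\qquad \rho(E)=e^{-\mu(\tau(E))}.$$
Here $\mu(\tau)$ is the modulus of the Grötzsch ring $\mathbb D\setminus[0,\tau]$, so this ring is conformally equivalent to $\{\rho<|\zeta|<1\}$. By symmetry, $1/\Phi$ maps $\Pi\setminus L_\theta$ onto a radially slit disc when $E=L_\theta$. Therefore $\rho(L_\theta)=\theta$. Landen's transformation and Jacobi's product for the complementary modulus give
$$\log\frac{1+\tau}{1-\tau}=8\sum_{j\ge0}\operatorname{artanh}\rho^{2j+1}.\tag{5}$$

We use two extremal theorems. The first is due to Grötzsch [2, Ch. III]: a ring in $\mathbb D$ separating $\{0,\tau\}$ from the unit circle has modulus at most $\mu(\tau)$. Suppose that $v$ is a compactly supported Lipschitz function, equal to $1$ on $E$ and to $0$ on a continuum joining $0$ to $\infty$. Applying $1/\Phi$ and Dirichlet's principle, we obtain
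$$\mathcal D(v)\ge\frac{2\pi}{\log(1/\rho(E))}.\tag{6}$$

The second is due to Grunsky (see [11]): if $f$ is univalent in $\mathbb D$ with $f(0)=0$ and $f'(0)=1$, then
$$\left|\log\frac{f(\zeta)}{\zeta}+\log(1-|\zeta|^2)\right|\le\log\frac{1+|\zeta|}{1-|\zeta|},$$
for the branch that vanishes at the origin. Write $\Phi^{-1}(\zeta)=a\zeta+O(1)$. For $y\in E$, apply the inequality to $f(\zeta)=a/(\Phi^{-1}(1/\zeta)-y)$ at $\zeta=1/\Phi(0)$, where $f(\zeta)=-a/y$. The value of $\log(f(\zeta)/\zeta)$ depends continuously on $y$, so it equals $-\log y$ plus a constant on $E$. With (5), this gives
$$\operatorname{rad}(\log E)\le8\sum_{j\ge0}\operatorname{artanh}\rho(E)^{2j+1}.\tag{7}$$
Equality holds for a positive interval $E=[x_1,x_2]$, since then $(1+\tau)/(1-\tau)=\sqrt{x_2/x_1}$.

## 3. Algebraic approximation of the logarithm

In this section $\Omega\subset\Pi$ is a continuum and
$$\rho_N=\rho(\Omega^{1/N}),$$
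where the root is the principal one.

### 3.1. Algebraic substitutions

We need a class that contains every way of using $s$ square roots.

**Definition 3.1.** A *substitution of degree $N$* on $\Omega$ consists of a compact connected Riemann surface $X$, a meromorphic function $z$ of degree $N\ge1$ on $X$, and a continuous map $\sigma:\Omega\to X$ with $z(\sigma(x))=x$. We denote by $g$ the genus of $X$ and by $\nu\le2N$ the number of distinct zeros and poles of $z$. An *approximant of degree $k$* is a function $f=w\circ\sigma$, where $w$ is meromorphic on $X$ and has at most $k$ poles, counted with multiplicity.

If $X$ is the sphere, we solve $x=R(y)$ for a rational function $R$ of degree $N$ and evaluate a rational function of $y$ of degree at most $k$. Inverse scaling and squaring corresponds to $R(y)=y^{2^s}$, with $g=0$ and $\nu=2$.

More generally, take any fixed sequence of arithmetic operations and $s$ square roots whose results are holomorphic near $\Omega$. These results generate an extension of $\mathbb C(x)$ of degree at most $2^s$. Its Riemann surface defines a substitution of that degree.

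### 3.2. Error analysis

Fix a substitution of degree at most $N$ and an approximant $f=w\circ\sigma$ of degree $k$. Suppose that $\|\log-f\|_\Omega\le\varepsilon$ with $0<\varepsilon<\pi$, and put
$$m=2k+2g+\nu-1,\qquad\lambda=\tan(\varepsilon/4),\qquad S=\log\Omega.$$
From the error we shall construct, in four steps, a function of small Dirichlet integral to which (6) applies with $E=\Omega^{1/N}$.

*Step 1: the error has at most $m$ sheets.* Let $\Sigma$ consist of the zeros and poles of $z$ and the poles of $w$. The differential $\alpha=dz/z-dw$ has a pole at every point of $\Sigma$, and the orders of these poles sum to at most $\nu+2k$. Since its divisor has degree $2g-2$, it has at most $m-1$ zeros, counted with multiplicity.

The function $F=ze^{-w}$ is holomorphic on $X\setminus\Sigma$. It maps $\sigma(\Omega)$ into $\Pi$, because $\varepsilon<\pi$. Let $D$ be the component of $F^{-1}(\Pi)$ that contains $\sigma(\Omega)$. Then
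$$h=\log F:\ D\to T=\{\zeta:|\operatorname{Im}\zeta|<\pi\}$$
satisfies $dh=\alpha$ and $h(\sigma(x))=\log x-f(x)$. We claim that $h$ is proper, of degree $d\le m$.

Since $\alpha$ has poles at all points of $\Sigma$, a path of finite $|\alpha|$-length stays away from $\Sigma$ and has an endpoint. Let $V\subset T$ be the finite set of critical values of $h$. It follows that a smooth path in $T\setminus V$ can be lifted to $D$ from any preimage of its initial point. The same holds if the final point of the path lies in $V$. Therefore $h$ restricts to a covering of $T\setminus V$. This covering is connected, because $h^{-1}(V)$ is closed and discrete in $D$.

Over a small punctured disc about a point of $V$, each component of the covering contains the lift of a radius. That lift ends at a point of $D$, where $h$ has some local degree $l$. The component then has $l$ sheets, and its monodromy is a cycle of length $l$. Such a cycle is a product of $l-1$ transpositions, and $l-1$ is the order of vanishing of $\alpha$ at the point. Distinct components lead to distinct points.

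Consequently, the monodromy group is contained in a group generated by at most $m-1$ transpositions. It is transitive, and a connected graph with at most $m-1$ edges has at most $m$ vertices. So the covering has $d\le m$ sheets. Every value in $T$ is taken exactly $d$ times with multiplicity, which proves the claim.

*Step 2: a test function in the plane.* The map $H=\tanh(h/4):D\to\mathbb D$ is proper of degree $d$. On $\sigma(\Omega)$ we have $|H|\le\lambda$, since $|\tanh\zeta|\le\tan|\zeta|$ for $|\zeta|<\pi/2$.

Given $\delta>0$, choose a smooth $\psi:[0,1]\to[0,1]$ that equals $1$ on $[0,\lambda]$, vanishes near $1$, and satisfies
$$\int_0^1\psi'(t)^2\,t\,dt\le\frac{1+\delta}{\log(1/\lambda)}.$$
We also require $\psi$ to be constant near $|H(p)|$ for each of the finitely many critical points $p\in D$ of $z$. To obtain $\psi'$, approximate $1/(t\log\lambda)$ in $L^2(\lambda,1)$ by smooth nonpositive functions that vanish near these values and near the endpoints, and then normalize. The function $v_0=\psi(|H|)$ has compact support in $D$, and $\mathcal D(v_0)=2\pi d\int_0^1\psi'(t)^2t\,dt$.

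The function $u=h+w$ is holomorphic on $D$, with $e^u=z$ and $u(\sigma(x))=\log x$. Define
$$v_1(\zeta)=\max\bigl(\{0\}\cup\{v_0(p):u(p)=\zeta\}\bigr),\qquad\zeta\in\mathbb C.$$
Near each point of the support of $v_0$, either $u$ is injective or $v_0$ is constant. Since this support is compact and $u$ is open, $v_1$ is locally the maximum of finitely many smooth functions. Thus $v_1$ is Lipschitz, has compact support, and equals $1$ on $S$. Almost everywhere, its gradient is zero or that of one branch of $v_0\circ u^{-1}$. By conformal invariance,
$$\mathcal D(v_1)\le\mathcal D(v_0)\le\frac{2\pi m(1+\delta)}{\log(1/\lambda)}.\tag{8}$$

As $z$ takes each value at most $N$ times, $v_1$ is positive at no more than $N$ points of any coset $\zeta+2\pi i\mathbb Z$. In particular, $\{v_1>0\}$ meets every vertical line in a set of measure at most $2\pi N$.

*Step 3: polarization.* We now replace $v_1$ by a function $v$ such that
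$$\text{no two points of }\{v>0\}\text{ differ by a nonzero multiple of }2\pi iN.\tag{9}$$
For $N=1$ we take $v=v_1$. For $N\ge2$, choose a closed square centred at $0$, with sides parallel to the axes, that contains the support of $v_1$. Let $\mathcal V$ be the class of functions $v:\mathbb C\to[0,1]$ such that:

- $v$ vanishes outside the square and equals $1$ on $S$;
- the Lipschitz constant and the Dirichlet integral of $v$ do not exceed those of $v_1$;
- $\{v>0\}$ meets every vertical line in measure at most $2\pi N$.

This class is compact in the uniform norm, by the Arzelà–Ascoli theorem, the lower semicontinuity of $\mathcal D$, and Fatou's lemma. Write $\zeta=a+ib$ and let $v\in\mathcal V$ minimize $\iint b^2v(a,b)\,da\,db$.

For $t\ge\pi$, consider the polarization
$$v^t(a,b)=\begin{cases}\max\{v(a,b),\,v(a,2t-b)\},&b\le t,\\ \min\{v(a,b),\,v(a,2t-b)\},&b\ge t.\end{cases}$$
It only exchanges values between mirror points, and it assigns the larger value to the point nearer the real axis. Hence it preserves the Dirichlet integral and the measure of the vertical sections. It does not increase the Lipschitz constant, and it keeps the support in the square. Since $S\subset T$, we also have $v^t=1$ on $S$. So $v^t\in\mathcal V$.

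Unless $v^t=v$, the integral of $b^2v^t$ is strictly smaller than that of $b^2v$. Thus $v^t=v$. The same argument applies to the lines $b=-t$. For $b<b'$ we conclude that
$$v(a,b)\ge v(a,b')\ \text{ if }b+b'\ge2\pi,\qquad v(a,b')\ge v(a,b)\ \text{ if }b+b'\le-2\pi.$$

Suppose that $v(a,b_1)>0$ and $v(a,b_2)>0$, with $b_2-b_1\ge2\pi N\ge4\pi$. Every $b\in(b_1,b_2)$ satisfies $b+b_2\ge2\pi$ or $b_1+b\le-2\pi$, and in both cases $v(a,b)>0$. By continuity, $v(a,\cdot)$ is positive on an interval longer than $2\pi N$. This contradicts $v\in\mathcal V$ and proves (9).

*Step 4: passage to the $N$th root.* By (9), the map $\zeta\mapsto y=e^{\zeta/N}$ is injective on $\{v>0\}$. Therefore
$$\tilde v(y)=\sum_{e^{\zeta/N}=y}v(\zeta)$$
is a Lipschitz function with compact support in $\mathbb C\setminus\{0\}$. It equals $1$ on $\Omega^{1/N}$, and $\mathcal D(\tilde v)=\mathcal D(v)$. On the open set $\{\tilde v>0\}$ the variable $y$ has a continuous logarithm, namely $\zeta/N$. Hence $0$ and $\infty$ lie in the same component of the complement of this set. Now (6) and (8) give
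$$\frac{2\pi}{\log(1/\rho_N)}\le\frac{2\pi m(1+\delta)}{\log(1/\lambda)}.$$
Letting $\delta\to0$, we find $\tan(\varepsilon/4)\ge\rho_N^m$. An error of at least $\pi$ exceeds $4\arctan\rho_N^m$ trivially, so we have proved our main result.

**Proposition 3.2.** *Let $\Omega\subset\Pi$ be a continuum. For every substitution of degree at most $N$ on $\Omega$, every $k\ge0$, and every approximant $f$ of degree $k$,*
$$\|\log-f\|_\Omega\ \ge\ 4\arctan\bigl(\rho_N^{\,2k+2g+\nu-1}\bigr)\ \ge\ \pi\rho_N^{\,2k+2g+\nu-1}.\tag{10}$$

*Remark 1.* Polarization is a standard tool; see [8]. A classical relative of Steps 2–4 is the inequality $|f'(0)|\le4N|f(0)|$ for zero-free $N$-valent holomorphic functions in the disc [16, Ch. 5], which is proved by symmetrization. A full symmetrization would change $\Omega$. We avoid this by polarizing only in lines outside the strip $T$, which is possible because the logarithm is the principal one.

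**Example 3.3.** Take $N=1$ and $\Omega=L_\theta$, a sublevel set of the estimate in [1]. By (10), every rational function of degree $k$ has error at least $4\arctan\theta^{2k+1}$. By (3), the Gauss–Legendre rule attains this bound up to a factor that tends to $\pi/2$.

The term $\nu$ in the exponent cannot be dropped. Let $R$ be the $[N/N]$ Padé approximant to $e^y$, and approximate $\log x$ by the solution $y$ of $R(y)=x$ near $0$, as in [13]. Here $k=1$, $g=0$ and $\nu\le2N$. On $\Omega=\{|\log x|\le\delta\}$ the error is $O(\delta^{2N+1})$ as $\delta\to0$. By (7), $\rho_N$ is at least a constant multiple of $\delta$, so (10) gives exactly this order.

### 3.3. The root attains the rate

For Section 4 we need an upper bound that is uniform in the set. Let $E\subset\Pi$ be a continuum and $\rho=\rho(E)$. Since $\tau(E)=\tau(L_\rho)$, there is a conformal map $\varphi$ from the exterior of $L_\rho$ onto that of $E$ which fixes $0$ and $\infty$. For $x\in E$ and $\rho<\theta<1$, put
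$$I(x)=\frac1{2\pi i}\oint_{\partial L_\theta}e_k(y)\,\frac{\varphi'(y)}{\varphi(y)-x}\,dy.$$

This integral does not depend on $\theta$. To evaluate it, take $\theta$ so close to $\rho$ that $\varphi(\partial L_\theta)\subset\Pi$. The function $\varphi(y)/y$ has a holomorphic logarithm $\ell$ on the exterior of $L_\rho$, including $\infty$. We choose it so that $\log y=\log\varphi(y)-\ell(y)$ on the contour. Let $y_i$ and $a_i$ be the poles and residues of $r_k$. We apply Cauchy's formula to the term $\log\varphi$, and the residue theorem outside the contour to the other terms. This gives $I(x)=\log x-\tilde r_k(x)$, where
$$\tilde r_k(x)=\ell(\infty)+r_k(\infty)+\sum_{i=1}^k\frac{a_i\varphi'(y_i)}{x-\varphi(y_i)}.$$

To estimate the integral, take $\theta=\rho(1+1/k)$, with $k$ so large that $\theta\le(1+\rho)/2$. The function $\chi=\varphi\circ\omega^{-1}$ is univalent on $\{\rho<|\zeta|<1\}$ and omits $x$. Koebe's one-quarter theorem gives $|\chi'|/|\chi-x|\le4/(\theta-\rho)$ on $|\zeta|=\theta$. Hence $|I(x)|\le4(k+1)\|e_k\|_{L_\theta}$. Together with (3), this proves the following statement.

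**Proposition 3.4.** *For each $\rho_*<1$ there are constants $C$ and $k_0$ such that, for every continuum $E\subset\Pi$ with $\rho(E)\le\rho_*$ and every $k\ge k_0$,*
$$\|\log-\tilde r_k\|_E\le Ck\,\rho(E)^{2k+1}.$$

*Remark 2.* The construction is a form of the Faber transform of a rational function, used in [5, 6, 12, 19]. The rate is that of the Gonchar–Stahl theorem [14, 22].

With $E=\Omega^{1/N}$, the function $N\tilde r_k(x^{1/N})$ is an approximant of degree $k$ for the substitution $x=y^N$. Comparison with (10) answers our first question.

**Corollary 3.5.** *Fix a substitution of degree at most $N$ on a continuum $\Omega\subset\Pi$. Let $\varepsilon_k$ be the infimum of $\|\log-f\|_\Omega$ over its approximants of degree $k$. Then*
$$\liminf_{k\to\infty}\varepsilon_k^{1/(2k)}\ge\rho_N.$$
*For the substitution $x=y^N$ with the principal root, the limit exists and equals $\rho_N$. In particular, no fixed substitution built from $s$ square roots has a smaller convergence factor than $x^{1/2^s}$.*

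## 4. Using the bound for the matrix logarithm

From now on $\Omega\subset\Pi$ is a convex continuum and $S=\log\Omega$. For $f$ holomorphic near $\Omega$, the error that can be guaranteed *a priori* is
$$\mathcal E(f)=\sup\{\|\log(A)-f(A)\|_2:\ \mathcal W(A)\subset\Omega\},$$
where $A$ ranges over complex square matrices of all orders. We have
$$\|\log-f\|_\Omega\le\mathcal E(f)\le(1+\sqrt2)\,\|\log-f\|_\Omega.\tag{11}$$
The left inequality follows from matrices of order one, and the right one is the theorem of Crouzeix and Palencia [10]. Knowing $\mathcal W(A)$ exactly does not avoid the lower bound, because $A\oplus[x]$ has the same field of values as $A$ for every $x\in\mathcal W(A)$.

Let $r$ be any rational function of degree at most $k$ without poles on $\Omega^{1/2^s}$. We apply Proposition 3.2 with $N=1$ to $2^{-s}r$ on that set and obtain
$$\mathcal E\bigl(r(x^{1/2^s})\bigr)\ge2^{s+2}\arctan\bigl(\rho_{2^s}^{2k+1}\bigr)\ge\pi\,2^s\rho_{2^s}^{2k+1}.\tag{12}$$

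We compare this with the *scaled Gauss–Legendre rule*
$$G_{s,k}(x)=u_0+2^s\,r_k\bigl(e^{-u_0/2^s}x^{1/2^s}\bigr),$$
where $u_0$ is the centre of the smallest disc containing $S$. The rule of [1] corresponds to $u_0=0$, and the scaling does not change (1). Since $\Omega$ is convex and $u_0$ lies in the convex hull of $S$, we have $|\operatorname{Im}(\log x-u_0)|<\pi$ on $\Omega$. Thus, with $y=e^{-u_0/2^s}x^{1/2^s}$,
$$\log x-G_{s,k}(x)=2^se_k(y),\qquad
\theta_s:=\max_{x\in\Omega}|\omega(y)|=\max_{\zeta\in S}\left|\tanh\frac{\zeta-u_0}{2^{s+2}}\right|.\tag{13}$$

### 4.1. Two more square roots

Suppose that the left side of (12) is at most $\varepsilon\le4^{-k}$, and write $\rho=\rho_{2^s}$. Then (12) forces $\rho<1/2$. Applying (7) to $\Omega^{1/2^s}$, we get
$$\theta_{s+2}\le\tan\frac{\operatorname{rad}(S)}{2^{s+4}}\le\tan\Bigl(\frac12\sum_{j\ge0}\operatorname{artanh}\rho^{2j+1}\Bigr)\le\frac34\rho.$$
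The last inequality holds because the function on its left is convex on $[0,1/2]$, vanishes at $0$, and is less than $0.3746$ at $1/2$. In particular $\theta_{s+2}\le3/8$. By (4) and (11)–(13),
$$\mathcal E(G_{s+2,k})\le9(1+\sqrt2)\,2^{s+2}\Bigl(\frac{3\rho}{4}\Bigr)^{2k+1}\le\frac{36(1+\sqrt2)}{\pi}\Bigl(\frac34\Bigr)^{2k+1}\varepsilon.$$

One more square root does not suffice. If $\Omega$ is a positive interval, equality in (7) gives
$$\theta_{s+1}=\tanh\Bigl(\sum_{j\ge0}\operatorname{artanh}\rho^{2j+1}\Bigr)>\rho.$$
Fix $s$ such that $\rho<1/2$. Proposition 3.4 provides approximants with error $O(k\rho^{2k+1})$, which is below $4^{-k}$ for large $k$. By (3), the error of $G_{s+1,k}$ has order $\theta_{s+1}^{2k+1}$ and is eventually larger. We have shown the following.

**Proposition 4.1.** *Let $\Omega\subset\Pi$ be a convex continuum. If a rational function $r$ of degree at most $k$ satisfies $\mathcal E(r(x^{1/2^s}))\le\varepsilon\le4^{-k}$, then*
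$$\mathcal E(G_{s+2,k})\le28\,(3/4)^{2k+1}\varepsilon.$$
*For $k\ge6$ it follows that $\mathcal E(G_{s+2,k})\le\varepsilon$. This last conclusion fails in general with $s+1$ in place of $s+2$, even for Hermitian positive definite matrices.*

### 4.2. The cost of inverse scaling and squaring

Let $c_{\rm opt}(\varepsilon)$ be the least value of $c(s,k)$ for which some rational function $r$ of degree at most $k$ satisfies $\mathcal E(r(x^{1/2^s}))\le\varepsilon$. Let $c_{\rm GL}(\varepsilon)$ be the least value for which $\mathcal E(G_{s,k})\le\varepsilon$.

We first note that, as $s\to\infty$,
$$\theta_s\sim\frac{\operatorname{rad}(S)}{2^{s+2}},\qquad\rho_{2^s}\sim\frac{\operatorname{cap}(S)}{2^{s+2}}.\tag{14}$$
The first relation follows from (13). For the second, the map $\zeta\mapsto Ne^{\zeta/N}$ changes distances in $S$ by factors that tend uniformly to $1$. Hence $E=\Omega^{1/N}$ has $\operatorname{cap}(E)\sim\operatorname{cap}(S)/N$. Next, $\log(\operatorname{cap}(E)/\tau(E))$ is the integral of $\log|y|$ against the equilibrium measure of $E$, and so tends to $0$. Finally, $\rho\sim\tau/4$ by (5). Relations (7) and (14) also recover the classical inequality
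$$\operatorname{rad}(S)\le2\operatorname{cap}(S),\tag{15}$$
with equality when $\Omega$ is a positive interval.

The two costs can now be treated together. For $c_{\rm opt}$ put $\lambda_s=-\log_2\rho_{2^s}$ and $a=\log_2(4/\operatorname{cap}(S))$. For $c_{\rm GL}$ put $\lambda_s=-\log_2\theta_s$ and $a=\log_2(4/\operatorname{rad}(S))$. In both cases $\lambda_s=s+a+o(1)$. For large $s$, the best error for the pair $(s,k)$ is at least $2^{s-(2k+1)\lambda_s}$. If $k$ is also large, it is at most $Ck$ times this quantity, with $C$ independent of $s$ and $k$. In view of (11), these bounds follow from (12) and Proposition 3.4 in the first case, and from (4) and (13) in the second.

Let $\varepsilon=2^{-p}$ with $p\to\infty$. Choose $s$ with $\lambda_s=\sqrt{p/28}+O(1)$, and take $k=\lceil(p+\log_2p)/(2\lambda_s)\rceil$. The error is $O(p^{-1/2})\varepsilon$, so this pair is eventually admissible. It satisfies
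$$14s+k\le14\lambda_s+\frac{p}{2\lambda_s}-14a+1+o(1)=\sqrt{28p}-14a+1+o(1).$$

Conversely, if $s$ stays bounded, (12) forces $k$ to grow at least linearly in $p$. An optimal pair therefore has $s\to\infty$. It must satisfy $(2k+1)\lambda_s\ge p+s$, and so
$$14s+k\ge14\lambda_s+\frac{p}{2\lambda_s}-14a-o(1)\ge\sqrt{28p}-14a-o(1).$$
Recall that $\frac32c(s,k)=14s+k$ is an integer. With (15), we arrive at the following result.

**Proposition 4.2.** *Fix a convex continuum $\Omega\subset\Pi$, and let $S=\log\Omega$ and $p=\log_2(1/\varepsilon)$. There are $\vartheta_1(\varepsilon),\vartheta_2(\varepsilon)\in[0,1]$ such that, as $\varepsilon\to0$,*
$$\tfrac32\,c_{\rm opt}(\varepsilon)=\sqrt{28p}+14\log_2\frac{\operatorname{cap}(S)}4+\vartheta_1+o(1),$$
$$\tfrac32\,c_{\rm GL}(\varepsilon)=\sqrt{28p}+14\log_2\frac{\operatorname{rad}(S)}4+\vartheta_2+o(1).$$
*In particular, for all sufficiently small $\varepsilon$,*
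$$0\le c_{\rm GL}(\varepsilon)-c_{\rm opt}(\varepsilon)\le\frac{28}3+\frac23,$$
*and the difference is at least $\frac{28}3-\frac23$ if $\Omega$ is a positive interval.*

*Remark 3.* Proposition 4.2 concerns the model (1), in which the cost of a rational function is proportional to its degree and scalar computations are free. Schemes such as [9, 17] reach high degrees with few operations and lie outside this model. Proposition 3.2 still bounds their errors in terms of degree and genus.

## 5. A numerical example

Let $\Omega=[10^{-4},10^4]$ and $\varepsilon=10^{-16}$. The matrices are Hermitian, so $\mathcal E(f)=\|\log-f\|_\Omega$. Also $u_0=0$, so $G_{s,k}$ is the rule of [1]. The entries of Table 1 are evaluations of closed formulas. The Gauss–Legendre value of $k$ is the least one for which the estimate $2^{s+1}\pi\theta_s^{2k+1}$ is at most $\varepsilon$. The lower bound is the least $k$ allowed by (12).

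**Table 1.** Degrees and costs for $\Omega=[10^{-4},10^4]$ and $\varepsilon=10^{-16}$.

| $s$ | $\theta_s$ | $k$, Gauss–Legendre | Cost | $\rho_{2^s}$ | $k$, lower bound | Cost |
|---|---|---|---|---|---|---|
| 0 | 0.9802 | 967 | 644.7 | 0.6277 | 41 | 27.3 |
| 1 | 0.8182 | 98 | 74.7 | 0.4388 | 24 | **25.3** |
| 2 | 0.5195 | 31 | 39.3 | 0.2622 | 15 | 28.7 |
| 3 | 0.2801 | 16 | **38.7** | 0.1402 | 10 | 34.7 |
| 4 | 0.1429 | 11 | 44.7 | 0.0715 | 8 | 42.7 |
| 5 | 0.0718 | 8 | 52.0 | 0.0359 | 6 | 50.7 |

Without square roots, the Gauss–Legendre degree is more than twenty times the lower bound. Once $s$ is optimized, no rational approximant can reduce the cost by more than $35\%$. For $s\le3$, the lower bound in row $s$ exceeds the Gauss–Legendre degree in row $s+2$ but not the one in row $s+1$, in line with Proposition 4.1.

## 6. Conclusions

We have given an explicit lower bound for every algebraic approximant to the principal logarithm on a continuum in $\Pi$. It shows that repeated square roots have the best convergence factor among all fixed substitutions of the same degree. In the cost model of [1] and for sufficiently small tolerances, the best rational approximant saves at most one square root and one node over the scaled Gauss–Legendre rule. On positive intervals it does save one square root, to within one node. We have not determined whether the $N$th root is the only substitution with the optimal factor.
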